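# Reinforcement Learning with Multinomial Logistic Transitions and Unknown Recurrent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning (RL) with multinomial logistic (MNL) transitions assume that the features are given. We study episodic RL in which the logits also contain features computed from the history by an *unknown* linear recurrent network. The log-likelihood is no longer concave, and an equivalent partially observable MDP can need exponentially many states.

We assume that the effect of any change in the hidden state is visible within $m$ steps, up to a factor $\Gamma$. We give an upper confidence algorithm with $\tilde O(\sqrt K)$ regret over $K$ episodes when $m=1$, and with $\tilde O(\epsilon^{-2})$ sample complexity for every $m$. The bounds do not depend on the number of states or on the hidden dimension. They are polynomial in the horizon and in $\Xi=\Gamma(|\mathcal A|/\kappa)^m$, where $|\mathcal A|$ is the number of actions and $\kappa$ is a lower bound on the transition probabilities. We show that $\Omega(\Xi)$ episodes are necessary.

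Apart from planning, the algorithm runs in polynomial time. Without actions there is nothing to plan, so it learns revealing low-logit-rank sequence models in polynomial time from independent samples, with no logit queries.

## 1 Introduction

Hwang and Oh (2023) proposed the MNL transition model because a softmax turns any features and any parameter into a probability distribution, which a linear model does not. This property matters most when the features are themselves learned. A typical learned world model summarizes the past in a recurrent state and feeds that state to a softmax layer.

The theory of MNL transitions covers only the softmax layer. For a given feature map, the regret is now well understood (Li et al., 2024; Park et al., 2024; Boudart et al., 2026). These analyses need a concave log-likelihood and a Gram matrix of observed features, and an unknown recurrence removes both. The logits become polynomials in the weights, of degree up to the horizon. One could fit the steps in order, using each estimated state as the next regressor, but the natural error bound is then multiplied at every step. This leads to the following question:

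*Can an agent learn the recurrent features of an MNL transition model while it explores, with polynomially many episodes and polynomial-time estimation?*

We show that it can, under a revealing condition. Our contributions are the following.

- We introduce the recurrent MNL transition model, in which the recurrence, its inputs and the output layer are all unknown. It is exponentially separated from latent-state models (Proposition 1). Random orthogonal networks of any width satisfy our revealing condition (Proposition 2).
- We propose **UCRL-RMNL** and prove regret and sample complexity bounds (Theorem 1). No mixing, fading memory, coverage or resetting to a chosen history is assumed.
- We obtain a polynomial-time algorithm, with no oracle, that learns revealing recurrent softmax models from independent sequences (Theorem 2). To our knowledge, it is the first such algorithm.
- We prove that the dependence on $\Xi$ is necessary up to a polynomial (Theorem 3).

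The main device is an instrumental variable obtained by *simulating the future from the estimated model and smoothing backwards*. This is possible because an estimated MNL model is always a distribution.

### 1.1 Related Work

For known features, Li et al. (2024) and Cho et al. (2024) removed the curvature constant from the leading term of the regret. Park et al. (2024) proved a lower bound, and Boudart et al. (2026) gave matching variance-aware bounds. The closest RL result is that of Tennenholtz et al. (2023), whose logits are discounted sums of unknown vectors along the history. Their recurrence is a known scalar discount, so the logits remain linear in the unknowns.

Without actions and known features, our model is a time-varying input-switched affine network (Foerster et al., 2017). Golowich, Liu and Shetty (2025a) showed that these are the models of low logit rank and that language models approximately have this structure. They also showed that rank two already expresses noisy parity, so some further assumption is needed to learn efficiently from samples. Golowich, Liu and Shetty (2025b) learn these models in polynomial time by querying the logits at chosen histories. They tolerate approximation error and need no revealing condition, whereas we need no queries. Doron-Arad et al. (2026) learn a finite-memory logistic model from sampled sequences.

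Our revealing condition is a logit analogue of conditions for partially observable MDPs (POMDPs) and predictive state representations (Littman et al., 2001; Jin et al., 2020; Liu et al., 2022; Chen et al., 2022). Those models have low rank in the probabilities, so their bounds can be exponential for our class.

Several tools are borrowed. Predicting through one convex program that couples all steps follows Golowich, Liu and Shetty (2025b). Describing a system by the span of its data goes back to Willems et al. (2005). Hefny et al. (2015) use instrumental variables for predictive states. Our bias correction is the one-step estimator of semiparametric statistics (Bickel et al., 1993), and determinant doubling is from Abbasi-Yadkori et al. (2011). The simulated instrument and its analysis (Lemma 4) are, as far as we know, new.

## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_\Lambda^2=x^\top\Lambda x$. For $z\in\mathbb R^{U-1}$, $\mathrm{sm}(z)$ is the distribution on $\{0,\dots,U-1\}$ proportional to $(1,e^{z_1},\dots,e^{z_{U-1}})$. The length of a word $v$ is $|v|$. Running times count real arithmetic operations, including exponentials, logarithms and standard linear algebra.

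### 2.2 Problem Formulation

Each episode has $H$ steps and starts from a fixed state $s_1$. The state space is arbitrary and the action set $\mathcal A$ is finite. Each pair $(s,a)$ has a known list of $U\ge2$ reachable states. At step $h$ the agent chooses $a_h$ and receives a known reward $r(s_h,a_h)\in[0,1]$. It then sees the *outcome* $o_h\in\{0,\dots,U-1\}$, which is the position of $s_{h+1}$ in the list.

Let $\sigma_h=(o_{h-1},a_h)$, and let $\Sigma$ be the set of these $U|\mathcal A|$ symbols. The *history* is the word $\tau_h=\sigma_1\cdots\sigma_h$. To avoid boundary cases, $o_0$ and all $o_h$ with $h>H$ are dummy uniform draws made by the agent. Their logits and features are zero.

A policy $\pi$ maps $(\tau_{h-1},o_{h-1})$ to $a_h$. Let $P^\pi$ be the law of an episode, $V^\pi$ its expected total reward, and $V^*=\max_\pi V^\pi$. $\mathrm{Regret}(K)$ is the sum of $V^*-V^\pi$ over the policies used in the $K$ episodes.

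**Assumption 1 (Recurrent MNL transition model).** The outcome $o_h$ has law $P(\cdot\mid\tau_h)=\mathrm{sm}(z(\tau_h))$, where
$$z(\tau_h)=\varphi(\tau_h)\theta^*+C_hx_h,\qquad x_h=W_{h,\sigma_h}x_{h-1}+b_{h,\sigma_h}\in\mathbb R^k,\qquad x_0=0.$$
The features $\varphi(\tau_h)\in\mathbb R^{(U-1)\times d}$ are known. The state $x_h$ is hidden, and $k$, $\theta^*$, $C_h$, $W_{h,\sigma}$ and $b_{h,\sigma}$ are unknown.

Setting $C_h=0$ gives the model of Hwang and Oh (2023), with a fixed initial state and lists of equal length.

**Assumption 2 (Boundedness).** The rows of $\varphi(\tau_h)$ have norm at most 1, $\|\theta^*\|\le L_\theta$, and $P(i\mid\tau_h)\ge\kappa$ for all histories and outcomes.

For $v=v_1\cdots v_\ell$, the effect of $x_h$ on the logits after $v$ is given by
$$O_{h,v}=C_{h+\ell}W_{h+\ell,v_\ell}\cdots W_{h+1,v_1},$$
with $O_{h,\emptyset}=C_h$, and with $O_{h,v}=0$ if $h+\ell>H$.

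**Assumption 3 (Revealing).** There are $m\ge1$ and $\Gamma\ge1$ such that, for all $h\in[H]$, $x\in\mathbb R^k$ and words $v$,
$$\|O_{h,v}x\|_\infty\le\Gamma\max_{|v'|<m}\|O_{h,v'}x\|_\infty .$$

The agent knows $L_\theta,\kappa,m$ and $\Gamma$. We write $\Xi=\Gamma(|\mathcal A|/\kappa)^m$.

For example, suppose that $\|W_{h,\sigma}\|\le1$, the rows of $C_h$ have norm at most 1, and $\|C_hx\|\ge\alpha\|x\|$ for all $x$. Then $m=1$ and $\Gamma=\sqrt U/\alpha$.

### 2.3 Latent-State Model vs. Recurrent Multinomial Logistic Model

Even the best-conditioned members of our class cannot be approximated by small POMDPs.

**Proposition 1.** *For every $k$ there is a model with hidden dimension $k$, $U=|\mathcal A|=k+1$, $m=\Gamma=1$, $\kappa=e^{-2}/U$ and $H=O(k^2\log 2k)$ with the following property. Any POMDP that matches its outcome law within total variation $1/4$ under every action sequence has at least $2^k$ latent states.*

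The revealing condition also allows the hidden dimension to be far larger than $U$.

**Proposition 2.** *Let the $W_{h,\sigma}$ be independent Haar orthogonal matrices. Let each $C_h$ be fixed, with a unit first row and all rows of norm at most 1. With probability at least $1-\delta$, Assumption 3 holds with $\Gamma=\sqrt{2k}$ and the least $m$ such that $|\Sigma|^{m-1}\ge4k^2H/\delta$.*

In this case $\Xi$ is polynomial in $k,H,|\Sigma|$ and $1/\delta$ whenever $\kappa\ge|\Sigma|^{-O(1)}$.

## 3 Algorithm and Main Results

### 3.1 UCRL-RMNL Algorithm

The algorithm uses the following parameters:
$$
\begin{aligned}
&D=(U-1)\textstyle\sum_{\ell<m}|\Sigma|^\ell,\qquad p=1+2D(d+1),\qquad J=H|\Sigma|p,\qquad q_*=\kappa^{m+1}|\mathcal A|^{-m},\\
&R=4D\Gamma\big(1+L_\theta+\log(1/\kappa)\big),\qquad \chi=8D(m+1)^2R^2/q_*^3,\\
&\iota=\log\big(4KH|\Sigma|^mp^2/\delta\big),\qquad \nu=\big(6\chi\sqrt U+3p/q_*\big)\sqrt\iota,\\
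&M=1+J\log_2\big(1+4Kp^2/q_*^2\big),\qquad \beta=5R^2\nu\sqrt{HM},\qquad \eta=1/\big(4\sqrt H J\chi\beta^2\big).
\end{aligned}
$$
Since $U\le1/\kappa$, we have $D\le|\Sigma|^m\le\Xi$ and $1/q_*\le\Xi^2$. Also $\beta,\nu\ge1$, and
$$24H^{3/2}\beta^2\eta\le1,\qquad 4J\chi\beta^2\eta\le1.\tag{1}$$

> **Algorithm 1: UCRL-RMNL** (stop when $K$ episodes have been played)
>
> Initialize $\Lambda_{h,\sigma}=I_p$ for all $h\in[H]$ and $\sigma\in\Sigma$. Repeat the following *round*.
>
> 1. Form the model $\hat P$ and the bonus $\omega$ by (2) and (3). Choose $\pi\in\arg\max_{\pi'}\{\hat V^{\pi'}+H\omega(\pi')\}$.
> 2. For $n=1,2,4,\dots$, run a batch of size $n$ and compute all $\hat X_{h,\sigma}$ by (6). Stop as soon as $\sqrt n\,\|\Lambda_{h,\sigma}^{-1/2}\hat X_{h,\sigma}\|\ge1$ for some $(h,\sigma)$.
> 3. For one such pair, add $n\hat X_{h,\sigma}\hat X_{h,\sigma}^\top$ to $\Lambda_{h,\sigma}$.
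>
> Output the policy $\pi_{\rm out}$ and the model $\hat P_{\rm out}$ of the longest round.

**Windows of Logits.** The algorithm never estimates $x_h$ itself. For $h\ge1$, let $Z(\tau_h)\in\mathbb R^D$ stack the logits $z(\tau_hv)$ over $|v|<m$, and let $\Phi(\tau_h)\in\mathbb R^{D\times d}$ stack the corresponding features. Set $Z(\tau_0)=0$ and $\Phi(\tau_0)=0$. Define
$$\psi(\tau_h)=\big(1,\mathrm{vec}\,\Phi(\tau_{h-1}),\mathrm{vec}\,\Phi(\tau_h)\big),\qquad \zeta(\tau_h)=\big(Z(\tau_{h-1}),Z(\tau_h),\psi(\tau_h)\big)\in\mathbb R^p.$$
Only the part $\psi$ is known. Lemma 1 shows that $\zeta(\tau_h)$ lies in a subspace determined by $(h,\sigma_h)$. The matrix $\Lambda_{h,\sigma}$ collects vectors that lie near this subspace.

**Estimated Model and Upper Confidence.** For a history $\tau_h$, solve the least-squares problem
$$w(\tau_h)^2=\min_{Y_1,\dots,Y_h\in\mathbb R^D}\ \sum_{j=1}^h\big\|\big(Y_{j-1},Y_j,\psi(\tau_j)\big)\big\|^2_{\Lambda_{j,\sigma_j}^{-1}},\qquad Y_0=0.\tag{2}$$
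Write $\hat Z_{j|h}$ for the unique minimizer, with $\hat Z_{0|h}=0$, and let $\hat\zeta_{j|h}=(\hat Z_{j-1|h},\hat Z_{j|h},\psi(\tau_j))$.

Set $w(\tau_0)=0$. The *width* $w$ is positive for $h\ge1$. It is nondecreasing along a history, because a minimizer can be truncated. We call $\tau_h$ *trusted* if $w(\tau_h)\le\eta$.

Let $\hat z(\tau_h)$ be the block of $\hat Z_{h|h}$ indexed by the empty word, and define
$$\hat P(\cdot\mid\tau_h)=\mathrm{sm}(\hat z(\tau_h)),\qquad \omega(\pi)=\hat{\mathbb E}^\pi\min\{1,w(\tau_H)/\eta\}.\tag{3}$$
Here $\hat{\mathbb E}^\pi$ and $\hat V^\pi$ denote expectation and value under $\hat P$.

**Instruments.** For a complete history $\tau_H$, let $T$ be the first $h$ at which $\tau_h$ is not trusted, or $H$ if there is none. Define
$$f_h(\tau_H)=\Lambda_{h,\sigma_h}^{-1/2}\,\hat\zeta_{h|T}\,/\,w(\tau_T)\quad(h\le T),\qquad f_h(\tau_H)=0\quad(h>T).\tag{4}$$
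Then $\sum_h\|f_h\|^2=1$. Moreover, $h\le T$ exactly when $\tau_{h-1}$ is trusted.

**Estimation of Moments.** A *batch of size $n$* performs four steps for each $h\in[H]$.

*Step 1: data.* Play $2n$ episodes, choosing $a_1,\dots,a_{h-1}$ by $\pi$. Choose the later actions by $\pi$ if $m=1$, and uniformly at random if $m\ge2$.

Write $\tau=\tau_{h-1}$. A word $v$ with $|v|\le m$ *occurs* if the history begins with $\tau v$. The pair $(v,i)$ occurs if, in addition, the next outcome is $i$. Given $\tau$, this has probability
$$q(v,i\mid\tau)=\mu(v\mid\tau)\times(\text{a product of }|v|+1\text{ outcome probabilities}),$$
where $\mu(v\mid\tau)$ is the known product of action probabilities. If $\mu(v\mid\tau)>0$, then $q(v,i\mid\tau)\ge q_*$.

*Step 2: pilot fit.* For $|v|\le m$, let $u_v(\tau)=(\hat Z_{h-1|h-1},\psi(\tau v_1))$, with the second part zero if $v$ is empty. On the first $n$ episodes, run projected online gradient descent on the convex losses
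$$\Theta\mapsto-\sum_i\mathbf 1\{\tau\text{ is trusted and }(v,i)\text{ occurs}\}\,\log\mathrm{sm}(\Theta u_v(\tau))_i .$$
Start at 0, use step size $\sqrt{U/(2n)}$, and project onto $\|\Theta\|_F\le\sqrt UR$. Let $\bar\Theta_v$ be the average iterate.

Let $\bar P(\cdot\mid\tau v)$ be the Euclidean projection of $\mathrm{sm}(\bar\Theta_vu_v(\tau))$ onto the distributions with all entries at least $\kappa$. Define $\bar q$ like $q$, with $\bar P$ in place of $P$.

*Step 3: corrected logits.* In each of the last $n$ episodes, for every $v$ with $\mu(v\mid\tau)>0$, set
$$\tilde z_i(\tau v)=\tilde\ell(v,i)-\tilde\ell(v,0),\qquad \tilde\ell(v,i)=\log\bar q(v,i\mid\tau)+\frac{\mathbf 1\{(v,i)\text{ occurs}\}}{\bar q(v,i\mid\tau)}-1.\tag{5}$$
Let $\tilde\zeta(\tau\sigma)$ be $\zeta(\tau\sigma)$ with each logit replaced by its corrected version. When $h=1$, the block $Z(\tau_0)$ stays zero.

*Step 4: simulation.* In each of these $n$ episodes, extend $\tau$ to a complete history $\tau'_H$ by simulating $\pi$ in $\hat P$ with fresh randomness. Set
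$$\hat X_{h,\sigma}=\frac1n\sum_{\text{episodes}}\mathbf 1\{\sigma'_h=\sigma\}\ \tilde\zeta(\tau\sigma)\,f_h(\tau'_H)^\top.\tag{6}$$
Every word needed here has $\mu>0$. For $m=1$ this is because $\sigma_h'$ is consistent with $\pi$.

### 3.2 Regret Bound for UCRL-RMNL Algorithm

Let $\mathfrak C=24J\nu\sqrt{HM}/\eta$. It is bounded by a fixed polynomial in $\Xi,H,d,L_\theta$ and $\log(K/\delta)$.

**Theorem 1 (Guarantees for UCRL-RMNL).** *Under Assumptions 1–3, the following hold with probability at least $1-\delta$.*

1. *If $m=1$, then $\mathrm{Regret}(K)\le2H\mathfrak C\sqrt K$.*
2. *For every $m$, $V^*-V^{\pi_{\rm out}}\le2H\mathfrak C/\sqrt K$.*
3. *For every $m$, if the algorithm is run with $r=0$, then $\max_\pi\mathrm{TV}(P^\pi,\hat P_{\rm out}^\pi)\le\mathfrak C/\sqrt K$.*

*The maximization in line 1 is performed at most $M$ times. All other work takes $\mathrm{poly}(\Xi,H,d)$ operations per episode, counting each evaluation of $\varphi$ or $\pi$ as one operation.*

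**Theorem 2 (Polynomial-time learning from samples).** *Suppose that Assumptions 1–3 hold and $|\mathcal A|=1$. Given*
$$K=\epsilon^{-2}\,\mathrm{poly}\big(\Xi,H,d,L_\theta,\log(1/(\epsilon\delta))\big)$$
*independent sequences, the algorithm runs in time $K\cdot\mathrm{poly}(\Xi,H,d)$. With probability at least $1-\delta$, its output is within total variation $\epsilon$ of the true law. The output can be sampled and evaluated in polynomial time.*

**Theorem 3 (Lower bound).** *Let $|\mathcal A|\ge2$, $H\ge3$, $m\ge1$, $\Gamma\ge1$ and $\kappa\le1/4$. Suppose that*
$$K+1\le\tfrac1{24}\min\big\{\Gamma^2(|\mathcal A|/\kappa)^m,\ |\mathcal A|^{H-1}\big\}.$$
*For every algorithm that plays $K$ episodes and outputs a policy, there is a model on which its expected suboptimality is at least $1/10$. The model satisfies Assumptions 1–3 with $U=2$, $d=1$ and $L_\theta=\log(1/\kappa)$.*

**Discussion of Theorems 1–3.** Once $|\mathcal A|^{H-1}\ge\Xi$, the worst-case sample complexity at constant accuracy lies between $\Omega(\Xi)$ and $\mathrm{poly}(\Xi,H,d,L_\theta)$. For $m\ge2$, committing to $\pi_{\rm out}$ after $K^{2/3}$ episodes gives $\tilde O(K^{2/3})$ regret. By Proposition 2 and Theorem 2, random orthogonal networks with logits bounded by a constant are learnable in polynomial time at every width, even over a binary alphabet.

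Line 1 can be solved by backward induction over histories, which takes exponential time in general. It may instead be restricted to any class of policies, and the bounds then hold relative to that class. Some such cost is unavoidable, because planning is hard even when there is nothing to learn.

**Proposition 3.** *For a known model with $m=\Gamma=1$ and $\kappa=e^{-2}/U$, computing a $1/(8U^2)$-optimal policy is NP-hard under randomized reductions.*

### 3.3 Proof Sketch and Key Lemmas

The first lemma eliminates the hidden state.

**Lemma 1 (Recursion for the logits).** *There are matrices $F_{h,\sigma}$ and $G_{h,\sigma}$ such that, for every history,*
$$Z(\tau_h)=F_{h,\sigma_h}Z(\tau_{h-1})+G_{h,\sigma_h}\psi(\tau_h).$$
*Every product $F_{h,\sigma_h}\cdots F_{j+1,\sigma_{j+1}}$ has norm at most $R$, and so does $N_{h,\sigma}=[F_{h,\sigma},-I,G_{h,\sigma}]$.*

Thus $N_{h,\sigma_h}\zeta(\tau_h)=0$. Call the matrices $\Lambda_{h,\sigma}\succeq I$ *valid* if $\|N_{h,\sigma}\Lambda_{h,\sigma}^{1/2}\|\le5R\nu\sqrt M$ for all $h$ and $\sigma$. Lemmas 2–5 assume validity, which we later prove by induction over rounds.

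**Lemma 2 (Accuracy of the logits).** *For every history $\tau_h$ and every $j\le h$, $\|\hat Z_{j|h}-Z(\tau_j)\|\le\beta w(\tau_h)$.*

**Lemma 3 (Optimism).** *Every policy satisfies $\mathrm{TV}(P^\pi,\hat P^\pi)\le\omega(\pi)$. The policy chosen in line 1 satisfies $V^*-V^\pi\le2H\omega(\pi)$.*

It remains to show that a policy with a large bonus teaches us something. Draw $\tau_{h-1}$ from $P^\pi$ and complete it under $\hat P^\pi$. The resulting law has density
$$\rho_h=\prod_{j=1}^{h-2}\frac{P(o_j\mid\tau_j)}{\hat P(o_j\mid\tau_j)}$$
with respect to $\hat P^\pi$. The target of the estimator (6) is therefore
$$X_{h,\sigma}=\hat{\mathbb E}^\pi\big[\rho_h\mathbf 1\{\sigma_h=\sigma\}\,\zeta(\tau_h)f_h^\top\big].$$
It satisfies $N_{h,\sigma}X_{h,\sigma}=0$ *exactly*, however inaccurate the current model is. This is why errors do not compound over the horizon. The next lemma shows that one of these matrices contains a poorly covered direction. Write $\gamma=\eta\,\omega(\pi)/(2J)$.

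**Lemma 4 (Relevance of the instruments).** $\max_{h,\sigma}\|\Lambda_{h,\sigma}^{-1/2}X_{h,\sigma}\|\ge\gamma$.

Finally, the correction (5) makes the bias quadratic in the pilot error, and hence smaller than this signal.

**Lemma 5 (Concentration of the moments).** *Given the past, with probability at least $1-\delta/K$, a batch of size $n$ satisfies $\|\hat X_{h,\sigma}-X_{h,\sigma}\|\le\nu/\sqrt n+\gamma/2$ for all $h$ and $\sigma$.*

A round therefore ends once $n$ is of order $\nu^2/\gamma^2$. Each round doubles a determinant, so there are few rounds. Appendix B gives the details.

## 4 Conclusion

The features of an MNL transition model need not be supplied. If a revealing linear recurrence generates them, the model can be learned during exploration using only least squares and logistic regression. The number of episodes needed is governed by $\Xi$, up to a polynomial.

## Appendix A. Further Discussion on the Recurrent Model

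In the constructions here and in Appendix C, the observed state consists of the step and the last outcome.

### A.1 Proof of Proposition 1

Let $\mathcal A=\{0,\dots,k\}$, $\varphi=0$ and $C_h=I$. Let $S_j$ flip the sign of coordinate $j$, with $S_0=I$. Set $x_1=S_{a_1}\mathbf 1$ and $x_h=S_{a_h}x_{h-1}$. Sign flips preserve $\|\cdot\|_\infty$, so $m=\Gamma=1$. All probabilities are at least $e^{-2}/U$.

Let $H=k+\lceil50U^2\log(10k)\rceil$. For each $x\in\{\pm1\}^k$, fix an action sequence that reaches $x_k=x$ and then plays 0. At each later step, $P(i\mid\tau_h)-P(0\mid\tau_h)$ has the sign of the $i$th coordinate of $x$, and its magnitude is at least $(1-1/e)/(eU)\ge1/(5U)$. By Hoeffding's inequality, comparing outcome counts after step $k$ recovers $x$ with probability at least $0.9$.

Apply the same decoder to the POMDP. Let $\Pi_{x,x'}$ be the probability that it returns $x'$ under the action sequence for $x$. This stochastic matrix has diagonal entries at least $0.65$, so it is strictly diagonally dominant and has rank $2^k$. All the sequences agree after step $k$, so $\Pi$ factors through the latent state at step $k+1$. Hence there are at least $2^k$ latent states. ∎

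### A.2 Proof of Proposition 2

If $h>H-m+1$, every nonzero $O_{h,v}$ has $|v|<m$, and there is nothing to prove. Otherwise, let $c^\top$ be the first row of $C_{h+m-1}$. Define $B_0=cc^\top-I/k$ and
$$B_{j+1}=\frac1{|\Sigma|}\sum_\sigma W_{h+m-1-j,\sigma}^\top B_jW_{h+m-1-j,\sigma},\qquad 0\le j\le m-2.$$
Each $B_j$ has trace zero. Given $B_j$, the summands are therefore independent with mean zero, and each has Frobenius norm $\|B_j\|_F$. Hence $\mathbb E\|B_{m-1}\|_F^2\le|\Sigma|^{1-m}$. By Markov's inequality, $\|B_{m-1}\|_F\le1/(2k)$ with probability at least $1-\delta/H$.

On this event, the squared first entry of $O_{h,v}x$, averaged over $|v|=m-1$, equals $x^\top(B_{m-1}+I/k)x\ge\|x\|^2/(2k)$. Every word satisfies $\|O_{h,v}x\|_\infty\le\|x\|$. A union bound over $h$ completes the proof. ∎

### A.3 Proof of Proposition 3

We reduce from MAX-CUT on a graph with $n$ vertices and $k$ edges. Take $U=k+1$, $\mathcal A=\{0,1\}$, $\varphi=0$, $C_h=I$ and $H=n+1$. Each edge has a hidden coordinate, initially $-1$. Action 1 at step $j\le n$ flips the coordinates of the edges at vertex $j$. The only reward is $\mathbf 1\{o_n\ne0\}$, paid at the last step.

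Actions that define a cut of size $c$ earn $1-1/(1+ce+(k-c)/e)$ in expectation. This increases by at least $1/(4U^2)$ when $c$ increases by 1. One simulated run of a $1/(8U^2)$-optimal policy thus gives a maximum cut with probability at least $1/2$. ∎

## Appendix B. Proofs of Theorems 1 and 2

The function $z\mapsto\log(1+\sum_ie^{z_i})$ is 1-Lipschitz, and its Hessian is at most $I$. Hence
$$|\log\mathrm{sm}(z)_i-\log\mathrm{sm}(z')_i|\le2\|z-z'\|,\qquad \mathrm{KL}(\mathrm{sm}(z)\,\|\,\mathrm{sm}(z'))\le\tfrac12\|z-z'\|^2.\tag{7}$$
Assumption 2 also gives $\|z(\tau_h)\|_\infty\le\log(1/\kappa)$.

### B.1 Proof of Lemma 1

Let $O_h\in\mathbb R^{D\times k}$ stack the $O_{h,v}$ with $|v|<m$. For $1\le j\le h$, the matrix $O_hW_{h,\sigma_h}\cdots W_{j+1,\sigma_{j+1}}$ is a stack of matrices $O_{j,v}$. By Assumption 3,
$$\|O_hW_{h,\sigma_h}\cdots W_{j+1,\sigma_{j+1}}x\|\le\sqrt D\,\Gamma\,\|O_jx\|.\tag{8}$$

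Set $F_{1,\sigma}=0$, and $F_{h,\sigma}=O_hW_{h,\sigma}O_{h-1}^\dagger$ for $h\ge2$, where $\dagger$ is the pseudoinverse. By (8), $O_hW_{h,\sigma}$ vanishes on $\ker O_{h-1}$, so $F_{h,\sigma}O_{h-1}=O_hW_{h,\sigma}$. For $1\le j<h$ it follows that
$$F_{h,\sigma_h}\cdots F_{j+1,\sigma_{j+1}}=O_hW_{h,\sigma_h}\cdots W_{j+1,\sigma_{j+1}}O_j^\dagger .$$
Since $O_jO_j^\dagger$ is an orthogonal projection, (8) bounds the norm of this product by $\sqrt D\Gamma\le R$.

Let $y_h=Z(\tau_h)-\Phi(\tau_h)\theta^*$. Then $y_0=0$. For $h\ge1$, unrolling the recurrence shows that $y_h-O_hx_h$ depends only on $h$. Therefore
$$g_{h,\sigma_h}=y_h-F_{h,\sigma_h}y_{h-1}$$
depends only on $(h,\sigma_h)$. As $\|y_h\|\le\sqrt D(L_\theta+\log(1/\kappa))$, we have $\|g_{h,\sigma}\|\le2D\Gamma(L_\theta+\log(1/\kappa))$.

Define the linear map
$$G_{h,\sigma}(t,\mathrm{vec}\,\Phi,\mathrm{vec}\,\Phi')=t\,g_{h,\sigma}-F_{h,\sigma}\Phi\theta^*+\Phi'\theta^*.$$
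The recursion then holds, and
$$\|N_{h,\sigma}\|\le\sqrt D\Gamma+1+\|g_{h,\sigma}\|+(\sqrt D\Gamma+1)L_\theta\le R.\qquad∎$$

### B.2 Proof of Lemma 2

Let $e_j=\hat Z_{j|h}-Z(\tau_j)$, so that $e_0=0$. Since $N_{j,\sigma_j}\zeta(\tau_j)=0$,
$$e_j=F_{j,\sigma_j}e_{j-1}-N_{j,\sigma_j}\hat\zeta_{j|h}.$$
Unroll this recursion, and apply Lemma 1, validity and Cauchy–Schwarz:
$$\|e_j\|\le R\sum_{i\le j}\|N_{i,\sigma_i}\hat\zeta_{i|h}\|\le5R^2\nu\sqrt M\sum_{i\le j}\|\hat\zeta_{i|h}\|_{\Lambda_{i,\sigma_i}^{-1}}\le\beta w(\tau_h).\qquad∎$$

### B.3 Proof of Lemma 3

By (7) and Lemma 2,
$$\big|\log P(i\mid\tau_h)-\log\hat P(i\mid\tau_h)\big|\le2\beta w(\tau_h).\tag{9}$$
Since $w$ is nondecreasing, $dP^\pi/d\hat P^\pi\ge\exp(-2H\beta w(\tau_H))$. By (1), $2H\beta\le1/\eta$. Hence
$$\mathrm{TV}(P^\pi,\hat P^\pi)=\hat{\mathbb E}^\pi\Big(1-\frac{dP^\pi}{d\hat P^\pi}\Big)_+\le\hat{\mathbb E}^\pi\min\{1,2H\beta w(\tau_H)\}\le\omega(\pi).$$
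Total rewards lie in $[0,H]$. For an optimal policy $\pi^*$ and the chosen policy $\pi$, this gives
$$V^*\le\hat V^{\pi^*}+H\omega(\pi^*)\le\hat V^\pi+H\omega(\pi)\le V^\pi+2H\omega(\pi).\qquad∎$$

### B.4 Proof of Lemma 4

Fix a complete history, and abbreviate $\Lambda_h=\Lambda_{h,\sigma_h}$, $\zeta_h=\zeta(\tau_h)$ and $w_T=w(\tau_T)$.

The true windows are feasible in (2) for $\tau_T$. First-order optimality therefore gives $\sum_{h\le T}\hat\zeta_{h|T}^\top\Lambda_h^{-1}(\zeta_h-\hat\zeta_{h|T})=0$. By (4), this says
$$\sum_{h\le T}f_h^\top\Lambda_h^{-1/2}\zeta_h=w_T.\tag{10}$$

For $h\le T$, Lemma 2 and $\Lambda_h\succeq I$ give
$$\|\Lambda_h^{-1/2}\zeta_h\|\le\|\hat\zeta_{h|T}\|_{\Lambda_h^{-1}}+\|\zeta_h-\hat\zeta_{h|T}\|\le w_T+\sqrt2\beta w_T\le3\beta w_T.$$
If $\tau_{h-1}$ is trusted, then (9) and (1) give $|\log\rho_h|\le2H\beta\eta\le1/12$. In that case
$$|\rho_h-1|\le4H\beta\eta\le1.\tag{11}$$

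Combining these bounds with $\sum_h\|f_h\|\le\sqrt H$ and (1), we obtain
$$\sum_{h\le T}\rho_hf_h^\top\Lambda_h^{-1/2}\zeta_h\ge\big(1-12H^{3/2}\beta^2\eta\big)w_T\ge\tfrac12w_T.$$
By the definition of $T$, $w_T\ge\min\{\eta,w(\tau_H)\}$. Taking $\hat{\mathbb E}^\pi$ yields
$$\sum_{h,\sigma}\mathrm{tr}\big(\Lambda_{h,\sigma}^{-1/2}X_{h,\sigma}\big)\ge\tfrac12\eta\,\omega(\pi)=J\gamma.$$
There are $H|\Sigma|=J/p$ terms, and each trace is at most $p$ times the spectral norm. ∎

### B.5 Proof of Lemma 5

Fix $h$. Write $\tau=\tau_{h-1}$, $\omega=\omega(\pi)$ and $I=\mathbf 1\{\tau\text{ is trusted}\}$, and set
$$\epsilon_n=\beta^2\eta^2\omega+6\sqrt{U\iota/n}.$$
Below, $\mathbb E$ is the expectation over a fresh episode of Step 1 and its simulation, with the pilot fits held fixed.

**Pilot error.** By Lemma 1, for each $|v|\le m$ there is a matrix $\Theta_v^*$ such that $z(\tau v)=\Theta_v^*u^*_v(\tau)$. Here $u_v^*(\tau)$ is $u_v(\tau)$ with $Z(\tau)$ in place of $\hat Z_{h-1|h-1}$. The matrix consists of $U-1$ rows of $[F_{h,v_1},G_{h,v_1}]$, or is a coordinate selection if $v$ is empty. So $\|\Theta_v^*\|\le R$ and $\|\Theta_v^*\|_F\le\sqrt UR$.

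By Lemma 2, $\|\Theta_v^*u_v(\tau)-z(\tau v)\|\le R\beta w(\tau)$. By (11) and the monotonicity of $w$,
$$\mathbb E[I\,w(\tau)^2]\le2\,\hat{\mathbb E}^\pi[I\,w(\tau)^2]\le2\eta^2\omega.$$

Up to an additive constant, the expected pilot loss is
$$\mathcal L_v(\Theta)=\mathbb E\Big[I\,\mathbf 1\{v\text{ occurs}\}\,\mathrm{KL}\big(P(\cdot\mid\tau v)\,\|\,\mathrm{sm}(\Theta u_v(\tau))\big)\Big].$$
By (7), $\mathcal L_v(\Theta_v^*)\le R^2\beta^2\eta^2\omega$.

For trusted $\tau$ we have $\beta w(\tau)\le1$, so
$$\|u_v(\tau)\|\le\sqrt D\log(1/\kappa)+1+\sqrt{1+2D}\le R.$$
The losses are thus $\sqrt2R$-Lipschitz in the Frobenius norm. By Lemma 6, $\mathcal L_v(\bar\Theta_v)\le R^2\epsilon_n$ with probability at least $1-e^{-\iota}$. Suppose that this holds for every $v$.

Let $I_v=I\,\mathbf 1\{\mu(v\mid\tau)>0\}$. When $I_v=1$, the word $v$ occurs with conditional probability at least $q_*$. The projection in Step 2 does not increase the Euclidean distance to $P(\cdot\mid\tau v)$. Pinsker's inequality therefore gives
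$$\mathbb E\big[I_v\|\bar P(\cdot\mid\tau v)-P(\cdot\mid\tau v)\|^2\big]\le2R^2\epsilon_n/q_*.$$
The products $q$ and $\bar q$ differ in at most $m+1$ factors, all in $[0,1]$, one for each prefix $v'$ of $v$. Also $I_v\le I_{v'}$. By telescoping and Cauchy–Schwarz,
$$\mathbb E\big[I_v\,(q-\bar q)^2(v,i\mid\tau)\big]\le2(m+1)^2R^2\epsilon_n/q_*.\tag{12}$$

**Bias.** Let $y=q(v,i\mid\tau)/\bar q(v,i\mid\tau)$. By (5),
$$\mathbb E[\tilde\ell(v,i)\mid\tau]-\log q(v,i\mid\tau)=y-1-\log y .$$
This lies between 0 and $(y-1)^2/y\le(q-\bar q)^2/q_*^2$. Since $z_i(\tau v)=\log q(v,i\mid\tau)-\log q(v,0\mid\tau)$, (12) gives
$$\mathbb E\Big[I_v\,\big|\mathbb E[\tilde z_i(\tau v)\mid\tau]-z_i(\tau v)\big|\Big]\le4(m+1)^2R^2\epsilon_n/q_*^3.\tag{13}$$

Given $\tau$, the simulation is independent of the real continuation. Hence
$$\mathbb E\hat X_{h,\sigma}-X_{h,\sigma}=\mathbb E\Big[\big(\mathbb E[\tilde\zeta(\tau\sigma)\mid\tau]-\zeta(\tau\sigma)\big)\ \mathbb E\big[\mathbf 1\{\sigma_h'=\sigma\}f_h(\tau'_H)\mid\tau\big]^\top\Big].$$
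The second factor has norm at most 1. It vanishes unless $I_v=1$ for every word $v$ used in $\tilde\zeta(\tau\sigma)$. Summing (13) over at most $2D$ logits gives $\|\mathbb E\hat X_{h,\sigma}-X_{h,\sigma}\|\le\chi\epsilon_n$.

**Fluctuation.** We have $|\tilde z_i|\le\log(1/\kappa)+1/q_*\le2/q_*$, and the entries of $\psi$ and $f_h$ lie in $[-1,1]$. So every entry of every summand in (6) is at most $2/q_*$ in absolute value. Given the pilot fits, the summands are i.i.d. Applying Hoeffding's inequality to each entry, with probability at least $1-2p^2e^{-\iota}$,
$$\|\hat X_{h,\sigma}-\mathbb E\hat X_{h,\sigma}\|\le(3p/q_*)\sqrt{\iota/n}.$$

**Conclusion.** The total failure probability is at most $H(2|\Sigma|^m+2|\Sigma|p^2)e^{-\iota}\le\delta/K$. Otherwise,
$$\|\hat X_{h,\sigma}-X_{h,\sigma}\|\le\frac\nu{\sqrt n}+\chi\beta^2\eta^2\omega=\frac\nu{\sqrt n}+2J\chi\beta^2\eta\,\gamma\le\frac\nu{\sqrt n}+\frac\gamma2,$$
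where the last step uses (1). ∎

### B.6 Proof of Theorems 1 and 2

**Number of rounds.** We always have $\|\hat X_{h,\sigma}\|\le2p/q_*$, and the sizes of the completed batches sum to at most $K$. Hence $I\preceq\Lambda_{h,\sigma}\preceq(1+4Kp^2/q_*^2)I$. By the test in line 2, each update at least doubles $\prod_{h,\sigma}\det\Lambda_{h,\sigma}$. There are thus at most $M-1$ updates and at most $M$ rounds.

**Validity.** At most $K$ batches are started. So, with probability at least $1-\delta$, the conclusion of Lemma 5 holds for every completed batch that starts with valid matrices. We work on this event and argue by induction over rounds. The initial matrices are valid because $\|N_{h,\sigma}\|\le R$.

Consider a round with valid matrices. If a batch of size $n$ fails the test, Lemmas 4 and 5 give
$$1>\sqrt n\max_{h,\sigma}\|\Lambda_{h,\sigma}^{-1/2}\hat X_{h,\sigma}\|\ge\sqrt n\,\gamma/2-\nu .$$
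Thus $\sqrt n\,\gamma\le4\nu$. The next batch has size $2n$. The first batch has size 1, and $\gamma\le1$. So every batch started in this round satisfies
$$\sqrt n\,\gamma\le6\nu.\tag{14}$$

For the batch that causes the update, Lemma 5 and (14) give $\sqrt n\|\hat X_{h,\sigma}-X_{h,\sigma}\|\le4\nu$. Since $N_{h,\sigma}X_{h,\sigma}=0$, we get $n\|N_{h,\sigma}\hat X_{h,\sigma}\|^2\le16R^2\nu^2$. The same bound holds for all earlier updates. After the update, therefore,
$$\|N_{h,\sigma}\Lambda_{h,\sigma}N_{h,\sigma}^\top\|\le R^2+16MR^2\nu^2\le25MR^2\nu^2,$$
and the matrices remain valid.

**Bounds.** Suppose that round $t$ uses $K_t\ge1$ episodes, that its policy has bonus $\omega_t$, and that its last started batch has size $n_t$. A batch of size $n$ uses $2Hn$ episodes, so $K_t\le4Hn_t$. By (14),
$$\omega_t\le\frac{12J\nu}{\eta\sqrt{n_t}}\le\frac{\mathfrak C}{\sqrt{MK_t}}.$$

If $m=1$, every episode of a round follows that round's policy. Lemma 3 and Cauchy–Schwarz give
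$$\mathrm{Regret}(K)\le2H\sum_tK_t\omega_t\le\frac{2H\mathfrak C}{\sqrt M}\sum_t\sqrt{K_t}\le2H\mathfrak C\sqrt K.$$

For any $m$, the longest round has $K_t\ge K/M$, and hence $\omega_t\le\mathfrak C/\sqrt K$. Lemma 3 gives part 2. If $r=0$, the policy of this round maximizes $\omega$, so Lemma 3 also gives part 3.

**Computation.** Evaluating $w$, $\hat P$ or $f_h$ at a history requires at most $H$ least-squares problems in at most $HD$ variables. Each episode needs $O(H)$ such evaluations. It also needs gradient steps or simplex projections for at most $2|\Sigma|^m$ words. This proves Theorem 1.

If $|\mathcal A|=1$, there is only one policy, so line 1 needs no maximization. All episodes are independent sequences from the true law. Part 3 of Theorem 1 with $K\ge\mathfrak C^2/\epsilon^2$ gives Theorem 2. ∎

## Appendix C. Proof of Theorem 3

The instance is a combination lock whose progress shows only faintly, and only after a secret test word. Write $A=|\mathcal A|$. Draw $a^*\in\mathcal A^{H-1}$ and $g\in\mathcal A^{m-1}$ independently and uniformly.

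For $1\le h\le H-1$, the hidden state has coordinates
$$x_h^0=\mathbf 1\{a_{1:h}=a^*_{1:h}\},\qquad x_h^j=x_{h-1}^{j-1}\,\mathbf 1\{\sigma_h=(1,g_j)\}\quad(1\le j<m).$$
This has the form of Assumption 1. The coordinate $x^0_1$ is set by $b_{1,\sigma}$, and later $x_h^0=x_{h-1}^0\mathbf 1\{a_h=a_h^*\}$. The logit is
$$z(\tau_h)=\log\frac\kappa{1-\kappa}+\frac{x_h^{m-1}}\Gamma\quad(h\le H-2),\qquad z(\tau_{H-1})=x^0_{H-1},\qquad z(\tau_H)=0.$$
One known feature supplies the constant. The only reward is $o_{H-1}$, paid at step $H$. Since $\kappa\le1/4$, Assumption 2 holds.

To check Assumption 3, let $|v|\ge m$ and $O_{h,v}\ne0$. Then $|O_{h,v}x|\le|x^0|$, because the other coordinates have been shifted out. Also $h+m-1\le H-2$. So the word $v'=(1,g_1)\cdots(1,g_{m-1})$ has $O_{h,v'}x=x^0/\Gamma$, as required.

Run the algorithm for $K$ episodes and its output policy for one more. Let $Q_{a^*,g}$ be the law of these episodes, and let $Q_0$ be their law when $x_h\equiv0$. In the chain rule for $\mathrm{KL}(Q_0\|Q_{a^*,g})$, only two kinds of steps contribute.

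- **Steps $h\le H-2$ with $x_h^{m-1}=1$.** Each contributes at most $e\kappa/(2\Gamma^2)$, since the Bernoulli variance between the two logits is at most $e\kappa$. The event requires $h\ge m$, that $h$ actions match the secrets, and that $m-1$ outcomes equal 1. Under $Q_0$, averaged over the secrets, its probability is $A^{-h}\kappa^{m-1}$.
- **Step $H-1$ with $x^0_{H-1}=1$.** It contributes at most $1/8$, and its averaged probability is $A^{1-H}$.

Since $\sum_{h\ge m}A^{-h}\le2A^{-m}$,
$$\mathbb E_{a^*,g}\,\mathrm{KL}(Q_0\|Q_{a^*,g})\le(K+1)\Big(\frac{e\,\kappa^m}{\Gamma^2A^m}+\frac{A^{1-H}}8\Big)\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $Q_0$, the last episode plays $a^*$ with average probability $A^{1-H}\le1/4$. Under $Q_{a^*,g}$, this average probability is therefore at most $1/2$. Missing $a^*$ costs $e/(1+e)-1/2>1/5$. So some choice of the secrets gives expected suboptimality at least $1/10$. ∎

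## Appendix D. Limitations

The polynomial $\mathfrak C$ has high degree. For instance, the regret bound scales as $H^{13/2}$ and $\Gamma^{12}$, up to logarithms. When the features are known, earlier bounds are much better. The output is a proper distribution, but it need not be a recurrent MNL model. We assume exact realizability, and we do not know whether $\sqrt K$ regret is possible for $m\ge2$.

## Appendix E. Additional Lemma

**Lemma 6 (Zinkevich, 2003; Cesa-Bianchi et al., 2004).** *Let $\ell_1,\dots,\ell_n$ be i.i.d. convex $G$-Lipschitz losses on the centered Euclidean ball of radius $B$, with mean $\mathcal L$. Run projected online gradient descent from 0 with step size $B/(G\sqrt n)$, and let $\bar\Theta$ be the average iterate. For any fixed $\Theta^*$ in the ball and any $\iota\ge1$, with probability at least $1-e^{-\iota}$,*
$$\mathcal L(\bar\Theta)\le\mathcal L(\Theta^*)+4BG\sqrt{\iota/n}.$$

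*Proof.* Let $\Delta_t=\ell_t(\Theta_t)-\ell_t(\Theta^*)$. The regret bound for online gradient descent is $\sum_t\Delta_t\le BG\sqrt n$. Each $\Delta_t$ lies in $[-2BG,2BG]$ and has conditional mean $\mathcal L(\Theta_t)-\mathcal L(\Theta^*)$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\iota}$, the sum of these means exceeds $\sum_t\Delta_t$ by at most $2\sqrt2BG\sqrt{n\iota}$. Divide by $n$ and use convexity. ∎
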